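\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\pagestyle{headings}
\title{Multi-task and Lifelong Learning of Translation-Invariant Kernels at a Cost Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Translation-Invariant Kernels}
\institute{}
\maketitle

\begin{abstract}
We study how much data is needed to learn the kernel of a large margin classifier on $\R^\ell$, with no assumption on the data and no norm constraint on the kernel's parameters.
For Gaussian kernels with a learned covariance matrix, the known bounds charge an overhead of order $\ell^2$.
We show that for $n$ tasks and margin $\gamma$ the true overhead is $\ell\min\{\sqrt n/\gamma,1/\gamma^2\}$, up to logarithmic factors.
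The overhead remains linear in $\ell$ for the family of \emph{all} continuous translation-invariant kernels that do not increase with distance, although this family has infinite pseudodimension.
We prove matching lower bounds, and show that in the lifelong scenario a number of tasks nearly linear in $\ell$ suffices.
\end{abstract}

\section{Introduction}

The success of a support vector machine depends on its kernel, and the kernels used most often are functions of the difference between two inputs.
Choosing such a kernel means deciding which directions of the input space matter and at which scale.
It is attractive to leave this decision to the data, but that freedom costs additional training examples.
When several related tasks are available, they can share this cost.

Pentina and Ben-David~\cite{PB} made this precise in two scenarios.
A multi-task learner receives $m$ examples from each of $n$ tasks and is evaluated on these tasks.
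A lifelong learner has to select a kernel for future tasks drawn from the same environment.
In the first scenario, excess error $\epsilon$ at margin $\gamma$ is reached once
\[
nm\;\gtrsim\;\big(n/\gamma^2+\text{overhead}\big)/\epsilon^2 .
\]
The term $n/\gamma^2$ would be needed even if the kernel were known.
They bound the overhead, and also the number of tasks for the second scenario, in terms of the pseudodimension of the kernel family.
For their leading example, Gaussian kernels on $\R^\ell$ with a learned covariance matrix, this gives about $\ell^2$.
If the shape of the kernel is learned as well, the pseudodimension is infinite.

In this work we determine the overhead for translation-invariant kernels and find that it is linear in the dimension.
The results are as follows, where a tilde hides logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l@{\quad}l@{\quad}l}
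\hline
Kernel family & Earlier bound & This work\\
\hline
$\mathcal G$: Gaussians, any covariance & $\tilde O(\ell^2)$ & $\tilde\Theta(\ell\min\{\sqrt n/\gamma,1/\gamma^2\})$\\
$\mathcal S$: all mixtures of these & $\tilde O(\ell^2/\gamma^2)$ for $n=1$ & $\Theta(\ell/\gamma^2)$\\
$\mathcal M$: all monotone kernels & none & $\tilde\Theta(\ell/\gamma^4)$\\
\hline
\end{tabular}
\end{center}
The first row is tight for all $\ell$ and $n$, and the other two for $\ell\geq1/\gamma^2$.
The upper bounds hold for empirical risk minimization and the lower bounds for every learner.
To our knowledge all three rows are new even for one task.

The family $\mathcal S$ contains the Laplace, Mat\'ern and rational quadratic kernels with arbitrary learned metrics.
The family $\mathcal M$ asks only that similarity does not grow as two points move apart along a line.
Some such condition is needed, because the family of all translation-invariant kernels cannot be learned even on the real line.
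In the lifelong scenario we show that $\tilde O(\ell/(\gamma^2\epsilon^2))$ tasks suffice for $\mathcal G$ and $\mathcal S$, and $\tilde O(\ell/(\gamma^4\epsilon^2))$ for $\mathcal M$.

\subsection{Related previous work}

\noindent\textbf{Multi-task and Lifelong Learning.}
The model of a task environment is due to Baxter~\cite{Baxter}, and~\cite{PB} is the work closest to ours.
Later analyses of shared representations rely on Gaussian averages of the feature maps~\cite{MPR,TJJ} or on their covering numbers~\cite{WZV}.
For a learned linear map these give bounds in terms of its norm and the norm of the data, or of its number of parameters.
Aliakbarpour et al.~\cite{Ali} proved that $n$ halfspaces over a shared linear map of rank $r\leq n$ have VC-dimension $\Theta(r\ell+rn)$.
We impose no bound on the norm or the rank.

\noindent\textbf{Kernel Learning.}
The additive bound in terms of the pseudodimension, and the estimate $\ell(\ell+1)/2$ for Gaussians, are due to Srebro and Ben-David~\cite{SB}.
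Ying and Zhou~\cite{YZ} showed that Gaussians with unrestricted variances are learnable.
Ying and Campbell~\cite{YC} bounded the single-task error by a Rademacher chaos.
A chaos is linear in the kernel, so their argument extends to mixtures and yields the earlier bound for $\mathcal S$ in the table.
Cortes et al.~\cite{CMR} treated mixtures of finitely many kernels.
Kernels with a learned linear map have recently been studied as a model of feature learning~\cite{RFM,LR}.
We know of no earlier distribution-free bound for an unrestricted covariance matrix that is subquadratic in $\ell$.

Our proofs use several known ideas.
We follow~\cite{YC} in passing to a chaos.
Writing a kernel as an average over low-dimensional projections goes back to the turning bands method~\cite{Matheron} and to random features~\cite{RR}.
Lemma~\ref{lem:cover} combines Maurey's sampling argument~\cite{Pisier} with regularized matrix concentration as in~\cite{Bach}.
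Lemma~\ref{lem:M} adapts a classical use of the sine integral for Fourier transforms of integrable functions~\cite{SW}.
Lemma~\ref{lem:gauss} uses ball growing~\cite{Awerbuch}, random projections of large margin classifiers and of tensors~\cite{AV,KK}, and a subspace related to the gradient outer product of~\cite{RFM}.

Section~\ref{sec:prel} fixes the notation, introduces a complexity measure for kernel families and evaluates it for $\mathcal S$ and $\mathcal M$.
Section~\ref{sec:mt} treats the multi-task scenario and Section~\ref{sec:ll} the lifelong one.
Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prel}
\subsection{Formal Setup}

The input space is $X=\R^\ell$ with Euclidean norm $|\cdot|$, the labels are $\pm1$, and $0<\gamma\leq1$.
Unless stated otherwise, kernels satisfy $K(x,x)\leq1$.
For a kernel $K$ with feature map $\phi$ and a kernel family $\mathcal K$ we write
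\[
\F_K=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\leq1\},\qquad \HH^n=\bigcup_{K\in\mathcal K}\F_K^n .
\]
For a distribution $P$ of labeled examples let $er_P(h)=P\{yh(x)\leq0\}$ and $er^\gamma_P(h)=P\{yh(x)<\gamma\}$.
Their infima over $\F_K$ are $er_P(\F_K)$ and $er^\gamma_P(\F_K)$.

The learner receives independent samples $\mathbf z_i\sim P_i^m$, $i=1,\dots,n$, which we identify with their empirical distributions.
In the multi-task scenario the $P_i$ are arbitrary, and for $\mathbf h\in\HH^n$ we set
\[
er^\gamma(\mathbf h)=\frac1n\sum_{i=1}^n er^\gamma_{P_i}(h_i),\qquad
\widehat{er}^\gamma_z(\mathbf h)=\frac1n\sum_{i=1}^n er^\gamma_{\mathbf z_i}(h_i).
\]
In the lifelong scenario the $P_i$ are independent draws from an environment $Q$, and
\[
er^\gamma(\F_K)=\E_{P\sim Q}\,er^\gamma_P(\F_K),\qquad
\widehat{er}^\gamma_z(\F_K)=\frac1n\sum_{i=1}^n er^\gamma_{\mathbf z_i}(\F_K).
\]
The quantities $er(\mathbf h)$ and $er(\F_K)$ are defined in the same way from $er_P$.

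The letters $C$ and $c$ denote positive absolute constants that may change from line to line.
As usual, suprema of empirical processes are taken to be measurable.
We use symmetrization, the contraction inequality and the bounded differences inequality in their standard forms~\cite{BLM}.

\subsection{Covering numbers and Mixture dimension}

An $\epsilon$-cover of a set is a subset that comes within distance $\epsilon$ of each of its elements.
A \emph{mixture} of a kernel family $\mathcal B$ is a kernel $\int b\,d\pi(b)$, where $\pi$ is a probability distribution on $\mathcal B$.

\begin{definition}
A kernel family $\mathcal B$ has covering dimension at most $d$ if, for every finitely supported distribution $\nu$ on $X\times X$ and every $0<\epsilon\leq1$, it has an $\epsilon$-cover in $L_2(\nu)$ of size at most $(2/\epsilon)^d$.

The mixture dimension $d(\mathcal K,\eta)$ is the least integer $d\geq1$ for which there is such a family $\mathcal B$ with the property that every $K\in\mathcal K$ is within $\eta$ of a mixture of $\mathcal B$, uniformly on $X\times X$.
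\end{definition}

Recall that the pseudodimension of a class of real functions is the VC-dimension of their subgraphs.
We need two facts.
\begin{itemize}
\item A class of $[-1,1]$-valued functions of pseudodimension at most $p$, $p\geq1$, has an $\epsilon$-cover of size at most $(2/\epsilon)^{Cp}$ in every $L_2(\nu)$, for $0<\epsilon\leq1$ (Haussler~\cite{Haussler}).
\item Any $N$ polynomials of degree at most two in $p\leq N$ real variables take at most $(CN/p)^p$ sign vectors (Warren~\cite{Warren}). Hence $(CN)^p$ is a bound for all $N$.
\end{itemize}
By the first fact, $d(\mathcal K,0)$ is at most of the order of the pseudodimension of $\mathcal K$.
We will see that it can be far smaller.
The approximation allowed in the definition is harmless because of the next lemma.

\begin{lemma}
\label{lem:close}
Let $K,K'$ be arbitrary kernels on a set $X'$ with $|K-K'|\leq\eta$ everywhere.
Then for every $h\in\F_K$ there is $h'\in\F_{K'}$ with $|h-h'|\leq\sqrt\eta$ on $X'$.
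\end{lemma}
\begin{proof}
If $X'$ is finite, the minimax theorem gives
\[
\min_{h'\in\F_{K'}}\|h-h'\|_\infty=\max_{\|\alpha\|_1\leq1}\Big(\alpha^\top h-\sqrt{\alpha^\top K'\alpha}\Big).
\]
This is at most $\sqrt\eta$, since $\alpha^\top h\leq\sqrt{\alpha^\top K\alpha}\leq\sqrt{\alpha^\top K'\alpha+\eta}$.
The general case follows from the weak compactness of the unit ball of a Hilbert space.
\qed
\end{proof}

The following estimate will be used in the multi-task scenario.

\begin{lemma}
\label{lem:chaos}
Let $\mathcal B$ have covering dimension at most $d$.
Fix points $x_{ij}$, $i\leq n$, $j\leq m$, let $\sigma_{ij}$ be independent uniform signs, and put
$Y_i(b)=\sum_{j,j'}\sigma_{ij}\sigma_{ij'}b(x_{ij},x_{ij'})$. Then
\[
\E\sup_{b\in\mathcal B}\sum_{i=1}^nY_i(b)\leq Cm(n+d).
\]
\end{lemma}
\begin{proof}
We chain in a metric that weights each task by its own contribution to the sum.
Let $\|b\|_i^2=m^{-2}\sum_{j,j'}b(x_{ij},x_{ij'})^2$.
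There are at most $4^n$ vectors $a$ of $n$ positive integers with $\sum_ia_i\leq2n$.
For each of them and each integer $t\geq0$, fix a $4^{-t-1}$-cover $N_{a,t}$ of $\mathcal B$, of size at most $(8\cdot4^t)^d$, in the norm $(\sum_ia_i\|\cdot\|_i^2/\sum_ia_i)^{1/2}$.

Fix $\sigma$ and $b$ with $Z=\sum_iY_i(b)>0$.
All $Y_i(b)$ are non-negative.
The integers $a_i=\max\{1,\lceil nY_i(b)/Z\rceil\}$ sum to at most $2n$, and so $Y_i(b)/Z\leq2a_i/\sum_{i'}a_{i'}$.
Let $b_t\in N_{a,t}$ be nearest to $b$, let $b_{-1}=0$, and define
\[
I=\{i:\ \|b-b_t\|_i\leq2^{-t}\text{ for all }t\geq0\}.
\]
By Markov's inequality, the tasks outside $I$ carry at most the fraction $\sum_t4^{-t}/16=1/12$ of the weight $\sum_ia_i$.
They therefore contribute at most $Z/6$ to $Z$.
If $Y_i'$ denotes $Y_i$ without the terms $j=j'$, we obtain
\[
\tfrac56Z\leq nm+\sum_{t\geq0}\ \sum_{i\in I}Y_i'(b_t-b_{t-1}).
\]

The $t$-th term equals $\sigma^\top H\sigma$, where $H$ is block diagonal, has zero diagonal, and each of its blocks has Frobenius norm at most $3m2^{-t}$.
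The matrix $H$ is determined by $a,I,b_t,b_{t-1}$.
Hence it lies in a fixed set of at most $8^n(8\cdot4^t)^{2d}$ matrices with these properties.
For a matrix with zero diagonal, the Hanson--Wright inequality~\cite{RV} states that
\[
\Pr\{|\sigma^\top H\sigma|>C(\sqrt u\,\|H\|_F+u\|H\|)\}\leq2e^{-u}.
\]
Here the threshold is at most $Cm2^{-t}(n+u)$.
By the union bound, the expected maximum of $|\sigma^\top H\sigma|$ over the set is at most $Cm2^{-t}(n+(t+1)d)$.
Summing over $t$ proves the lemma.
\qed
\end{proof}

For the lifelong scenario we need to cover whole sets of predictors, as in~\cite{PB}.
Given samples $\mathbf x_1,\dots,\mathbf x_n\in X^n$, let $D_i(K,K')$ be the Hausdorff distance between $\F_K$ and $\F_{K'}$ in the empirical $L_2$ norm of $\mathbf x_i$, and let $D=\max_iD_i$.

\begin{lemma}
\label{lem:cover}
Let $\mathcal B$ have covering dimension at most $d$ and let $n\geq2$.
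For every integer $1\leq r\leq n$, the mixtures of $\mathcal B$ have a $C\sqrt{(\ln n)/r}$-cover with respect to $D$ of size at most $\exp(Cdr\ln n)$.
\end{lemma}
\begin{proof}
Let $T_i(K)$ be the Gram matrix of $K$ on $\mathbf x_i$ divided by $n$, so that $0\preceq T_i(K)\preceq I$.
Comparing support functions shows that
\begin{equation}
\label{eq:support}
D_i(K,K')=\max_{|\alpha|=1}\Big|\sqrt{\alpha^\top T_i(K)\alpha}-\sqrt{\alpha^\top T_i(K')\alpha}\Big| .
\end{equation}
Let $K=\int b\,d\pi$ and let $\hat K$ be the average of independent $b_1,\dots,b_r\sim\pi$.
Put $t=\ln(4n^2r)$ and fix $i$ and $\lambda\in\{t/r,2t/r,\dots,t\}$.
The matrices
\[
S_j=(T_i(K)+\lambda I)^{-1/2}\,T_i(b_j)\,(T_i(K)+\lambda I)^{-1/2}
\]
satisfy $0\preceq S_j\preceq I/\lambda$ and $\E S_j^2\preceq\E S_j/\lambda\preceq I/\lambda$.

The matrix Bernstein inequality~\cite{Tropp} says that independent centered symmetric $n\times n$ matrices with $\|X_j\|\leq B$ and $\|\sum_j\E X_j^2\|\leq v$ satisfy $\|\sum_jX_j\|\leq\sqrt{2vt}+2Bt/3$, except with probability $2ne^{-t}$.
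We apply it to $X_j=(S_j-\E S_j)/r$ with $B=v=1/(r\lambda)$.
With probability at least $1/2$ we get $\|\sum_jX_j\|\leq3\sqrt{t/(r\lambda)}$ for all $i$ and $\lambda$ simultaneously.

For a unit vector $\alpha$ let $a=\alpha^\top T_i(K)\alpha$ and $\hat a=\alpha^\top T_i(\hat K)\alpha$, and take the smallest $\lambda\geq a$ in the grid.
Then $\lambda\leq2\max\{a,t/r\}$, and
\[
|\hat a-a|\leq3\sqrt{t/(r\lambda)}\,(a+\lambda)\leq9\sqrt{t/r}\,\sqrt{\max\{a,t/r\}} .
\]
It follows that $|\sqrt{\hat a}-\sqrt a|\leq9\sqrt{t/r}$, that is, $D(K,\hat K)\leq9\sqrt{t/r}$.

Finally, replace each $b_j$ by an element of a $1/(r\sqrt n)$-cover of $\mathcal B$ for the uniform distribution on within-sample pairs.
Each $T_i(\hat K)$ changes by at most $1/r$ in Frobenius norm, so by~\eqref{eq:support} the kernel $\hat K$ moves by at most $1/\sqrt r$.
There are at most $(2r\sqrt n)^{dr}$ possible results.
\qed
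\end{proof}

\subsection{Mixture dimensions of various families of kernels}

We consider three nested families.
\begin{itemize}
\item $\mathcal G$ consists of the kernels $K_W(x,x')=\exp(-|W(x-x')|^2/2)$, where $W$ is any real matrix with $\ell$ columns. Only $W^\top W$ matters, so $W$ may be taken square.
\item $\mathcal S$ consists of all mixtures of $\mathcal G$. It is closed under products. By Schoenberg's theorem~\cite{Schoenberg} it contains $f(|W(x-x')|)$ for every continuous profile $f$ with $f(0)=1$ that is positive definite in all dimensions.
\item $\mathcal M$ consists of the \emph{monotone} kernels $\Phi(x-x')$. Here $\Phi$ is continuous and positive definite, $\Phi(0)=1$, and $t\mapsto\Phi(tv)$ is non-increasing on $[0,\infty)$ for every $v$.
\end{itemize}
The families $\mathcal S$ and $\mathcal M$ are infinite-dimensional convex sets, so their pseudodimension is infinite.
Without monotonicity we would include the kernels $\cos(\omega(x-x'))$ on $\R$.
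Their predictors $\cos(\omega x)$ realize every labeling of any finite set of rationally independent points with margin close to $1$.

Both of our estimates rest on the fact that a decaying function of three linear projections has few degrees of freedom.

\begin{lemma}
\label{lem:profile}
Let $0<\tau\leq1$ and let $f:[0,\infty)\to[-1,1]$ be $1$-Lipschitz with $|f(t)|\leq1/(\tau t)$.
Any family of kernels of the form $f(|U(x-x')|)$, $U\in\R^{3\times\ell}$, has covering dimension at most $C\ell\ln(e/\tau)$.
\end{lemma}
\begin{proof}
Let $T=8/(\tau\epsilon)$ and $g_U(v)=\min\{|Uv|/T,1\}$.
By Warren's bound the functions $g_U$ have pseudodimension at most $C\ell$.
Since $|f(|Uv|)-f(Tg_U(v))|\leq\epsilon/4$, an $\epsilon/(2T)$-cover of the $g_U$ yields an $\epsilon$-cover of the kernels.
By Haussler's bound its size is at most $(32/(\tau\epsilon^2))^{C\ell}$.
\qed
\end{proof}

Below, $\sinc t=(\sin t)/t$.

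\begin{lemma}
\label{lem:S}
$d(\mathcal G,0)\leq d(\mathcal S,0)\leq C\ell$.
\end{lemma}
\begin{proof}
Let $u$ be uniform on the unit sphere of $\R^3$.
Then $\E\cos\langle u,a\rangle=\sinc|a|$, so $\sinc|U(x-x')|$ is a kernel for every $U\in\R^{3\times\ell}$.
Let $G$ be a $3\times\ell$ matrix of independent standard normal variables.
For every unit $u$ the vector $G^\top u$ is standard normal, and therefore
\[
\E_G\,\sinc|GWv|=\E_u\E_G\cos\langle G^\top u,Wv\rangle=\exp(-|Wv|^2/2).
\]
Thus every kernel in $\mathcal S$ is a mixture of the kernels $\sinc|U(x-x')|$, to which Lemma~\ref{lem:profile} applies with $\tau=1$.
\qed
\end{proof}

\begin{lemma}
\label{lem:M}
$d(\mathcal M,\eta)\leq C\ell/\eta$ for $0<\eta\leq1$.
\end{lemma}
\begin{proof}
We first show that a monotone positive definite function cannot drop abruptly.
By Bochner's theorem $\Phi(v)=\E_\omega\cos\langle\omega,v\rangle$ for some random vector $\omega$.
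Fix $v$, and for $0\leq s\leq1$ put
\[
\Delta(s)=\Phi((1-s)v)-\Phi((1+s)v)=2\,\E_\omega\big[\sin\langle\omega,v\rangle\,\sin(s\langle\omega,v\rangle)\big].
\]
By monotonicity, $\Delta$ is non-decreasing.
The integral of $\sinc$ over any subinterval of $[0,\infty)$ is at most $2$ in absolute value.
Hence, for $0<\tau<1$,
\[
\Delta(\tau)\ln\frac1\tau\leq\int_\tau^1\frac{\Delta(s)}s\,ds
=2\,\E_\omega\Big[\sin\langle\omega,v\rangle\int_\tau^1\frac{\sin(s\langle\omega,v\rangle)}s\,ds\Big]\leq4 .
\]
Take $\tau=e^{-4/\eta}$.
For every $v$, the value $\Phi(v)$ is then within $\Delta(\tau)\leq\eta$ of
\[
\frac1{2\tau}\int_{1-\tau}^{1+\tau}\Phi(sv)\,ds=\E_\omega f(|\langle\omega,v\rangle|),
\qquad f(t)=\frac1{2\tau}\int_{1-\tau}^{1+\tau}\cos(st)\,ds .
\]
The integral shows that $f$ is $1$-Lipschitz and that $f(|\langle\omega,x-x'\rangle|)$ is a kernel.
Since $f(t)=\cos t\,\sinc(\tau t)$, Lemma~\ref{lem:profile} applies.
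\qed
\end{proof}

\section{Multi-task Kernel Learning}
\label{sec:mt}

We begin with a bound that holds for every kernel family.

\begin{theorem}
\label{thm:mt}
Let $d=d(\mathcal K,\gamma^2/64)$.
For any $P_1,\dots,P_n$, with probability at least $1-\delta$, every $\mathbf h\in\HH^n$ satisfies
\[
er^{2\gamma}(\mathbf h)+\epsilon\geq\widehat{er}^\gamma_z(\mathbf h)\geq er^{\gamma/2}(\mathbf h)-\epsilon,
\qquad
\epsilon=C\sqrt{\frac{(n+d)/\gamma^2+\ln(2/\delta)}{nm}} .
\]
Here $d\leq C\ell$ for $\mathcal G$ and $\mathcal S$, and $d\leq C\ell/\gamma^2$ for $\mathcal M$.
\end{theorem}
\begin{proof}
Let $\rho_1$ be the ramp function that falls linearly from $1$ to $0$ on $[5\gamma/8,7\gamma/8]$, and let $\rho_2(t)=\rho_1(t-\gamma/2)$.
Both are $4/\gamma$-Lipschitz, and $|t-t'|\leq\gamma/8$ implies
\begin{equation}
\label{eq:ramps}
\mathbf 1\{t<\gamma/2\}\leq\rho_1(t')\leq\mathbf 1\{t<\gamma\}\leq\rho_2(t')\leq\mathbf 1\{t<2\gamma\}.
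\end{equation}
Let $\mathcal B$ be the family from the definition of $d$, and let $\HH'$ be the union of $\F_K^n$ over its mixtures $K$.
By Lemma~\ref{lem:close}, every $\mathbf h\in\HH^n$ is uniformly within $\gamma/8$ of an element of $\HH'$.
By~\eqref{eq:ramps} it is enough to prove uniform convergence of the two ramp losses over $\HH'$.

In the notation of Lemma~\ref{lem:chaos}, $\sup_{h\in\F_K}\sum_j\sigma_{ij}h(x_{ij})=\sqrt{Y_i(K)}$, and $Y_i$ is linear in $K$.
The Cauchy--Schwarz and Jensen inequalities give
\[
\E\sup_{\mathbf h\in\HH'}\sum_{i,j}\sigma_{ij}h_i(x_{ij})
\leq\Big(n\,\E\sup_{b\in\mathcal B}\sum_iY_i(b)\Big)^{1/2}\leq C\sqrt{nm(n+d)} .
\]
By symmetrization and contraction, for $\rho\in\{\rho_1,\rho_2\}$,
\begin{equation}
\label{eq:uniform}
\E\sup_{\mathbf h\in\HH'}\Big|\frac1n\sum_{i=1}^n\big(\E_{\mathbf z_i}-\E_{P_i}\big)\rho(yh_i(x))\Big|\leq\frac C\gamma\sqrt{\frac{n+d}{nm}} .
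\end{equation}
One example changes the supremum by at most $1/(nm)$, so the bounded differences inequality gives the claim.
The bounds on $d$ are Lemmas~\ref{lem:S} and~\ref{lem:M}.
\qed
\end{proof}

For Gaussian kernels and $n<1/\gamma^2$ this bound can be improved.
To show this we use shattering.

\begin{definition}
Pairs $(i_a,x_a)$, $a=1,\dots,M$, each consisting of a task index and a point, are $\gamma$-shattered with thresholds $\theta_1,\dots,\theta_M$ if for every $s\in\{-1,1\}^M$ some $\mathbf h\in\HH^n$ satisfies $s_a(h_{i_a}(x_a)-\theta_a)\geq\gamma$ for all $a$.
\end{definition}

\begin{lemma}
\label{lem:gauss}
Let $\mathcal K=\mathcal G$. If $M$ pairs are $\gamma$-shattered with thresholds in $[-16\gamma,16\gamma]$, then
\[
M\leq C\Big(\frac n{\gamma^2}+\frac{\ell\sqrt n}\gamma\,\ln^{16}M\Big).
\]
\end{lemma}

The idea is that, locally, a Gaussian predictor is a polynomial times a positive factor.
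Because the thresholds are small, the factor is needed only to constant relative accuracy.
A random projection to $r$ dimensions perturbs the polynomial by about $1/\sqrt r$ times the length of its gradient.
If we first keep about $r$ well-chosen directions exactly, the rest of a typical gradient has length $\sqrt{n/r}$.
The error is then $\sqrt n/r$, so rank $\sqrt n/\gamma$ is enough.

\begin{proof}
We may assume $M\geq10n/\gamma^2$.
With a large constant $C_1$, put
\[
\Lambda=\ln M,\qquad R=10^4\Lambda^3,\qquad J=\lceil8R\rceil,\qquad r=\lceil C_1J^2\Lambda\sqrt n/\gamma\rceil .
\]
In Steps 1--4 we fix $s$, together with a square matrix $W$ and $\mathbf h\in\F_{K_W}^n$ realizing it.

\smallskip\noindent\emph{Step 1: clusters.}
By the Johnson--Lindenstrauss lemma~\cite{JL} there is a matrix $U_0$ with at most $C\Lambda$ rows such that $|U_0v|\leq|Wv|\leq2|U_0v|$ for all differences $v=x_a-x_b$.
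Let $\Gamma$ be the graph that joins $a$ and $b$ if $i_a=i_b$ and $|U_0(x_a-x_b)|^2\leq4\Lambda$.

We repeat the following until no vertex is left.
Take the remaining vertex of smallest index as a center, and let $B_t$ be the ball of radius $t$ around it in the remaining graph.
For the first $t\geq0$ with $|B_{t+1}|\leq1.05|B_t|$, declare $B_t$ a cluster, discard $B_{t+1}\setminus B_t$, and remove $B_{t+1}$ from the graph.

The outcome depends only on $\Gamma$.
At most $0.05M$ vertices are discarded, each cluster lies within one task, no edge joins two clusters, and always $t\leq21\Lambda$.
For a retained $a$, let $o(a)$ be the center of its cluster and let $w_a=W(x_a-x_{o(a)})$.
Then $|w_a|^2\leq(21\Lambda\cdot4\sqrt\Lambda)^2\leq R$.

\smallskip\noindent\emph{Step 2: polynomials.}
For $a,b$ in different clusters of one task, $K_W(x_a,x_b)\leq M^{-2}$.
For $a,b$ in the same cluster,
\[
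K_W(x_a,x_b)=e^{-|w_a|^2/2}e^{-|w_b|^2/2}\sum_{p\geq0}\langle w_a,w_b\rangle^p/p!,
\]
and the terms with $p>J$ contribute at most $\sum_{p>J}(eR/p)^p\leq M^{-2}$.
In each task we apply Lemma~\ref{lem:close} to $K_W$ and to the kernel that keeps the terms $p\leq J$ inside clusters and vanishes between them.
We obtain symmetric tensors $T_{o,p}\in(\R^\ell)^{\otimes p}$, one for each center $o$ and each $p\leq J$, whose squared Frobenius norms sum to at most $1$ in each task, such that
\[
g(a)=\sum_{p=0}^J\pi_p(a)\,\langle T_{o(a),p},u_a^{\otimes p}\rangle
\]
satisfies $|g(a)-h_{i_a}(x_a)|\leq1/M\leq\gamma/10$ for all retained $a$.
Here $u_a$ is a unit vector with $w_a=|w_a|u_a$, and $\pi_p(a)=e^{-|w_a|^2/2}|w_a|^p/\sqrt{p!}$.
Note that $\sum_p\pi_p(a)^2\leq1$.

\smallskip\noindent\emph{Step 3: directions kept exactly.}
For $p\geq1$ let $v_{a,p}\in\R^\ell$ be the contraction of $T_{o(a),p}$ with $u_a^{\otimes(p-1)}$.
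Fix $p$ and a task $i$ with $M_i$ retained points, and let $e_o$ be orthonormal vectors indexed by the centers.
Then $v_{a,p}=A\psi_a$, where $\psi_a=e_{o(a)}\otimes u_a^{\otimes(p-1)}$ is a unit vector and $A$ is a linear map with $\|A\|_F^2=\sum_o\|T_{o,p}\|^2$, the sum running over the centers of the task.

The matrix $\sum_{a:i_a=i}\psi_a\psi_a^\top$ has trace $M_i$.
So its eigenvectors with eigenvalue above $M/r$ span a space $E$ of dimension at most $rM_i/M$.
Let $V\subseteq\R^\ell$ be the sum of the spaces $A(E)$ over all $i$ and $p$.
Then $\dim V\leq Jr$.
If $\Pi$ is the orthogonal projection onto $V^\perp$, then $\Pi A$ vanishes on $E$, and hence $\sum_{a:i_a=i}|\Pi v_{a,p}|^2\leq(M/r)\|A\|_F^2$.
Summing over $i$ and $p$ gives
\begin{equation}
\label{eq:gradient}
\sum_a\sum_{p=1}^J|\Pi v_{a,p}|^2\leq\frac{nM}r .
\end{equation}

\smallskip\noindent\emph{Step 4: random projection of the other directions.}
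Let $G_1,\dots,G_J$ be independent $r\times\ell$ matrices with independent $N(0,1/r)$ entries.
Define $S_qw=((I-\Pi)w,\,G_q\Pi w)$, with the first component written in an orthonormal basis of $V$.
The matrix $S_q$ has at most $(J+1)r$ rows, and $\E S_q^\top S_q=I$.
For a unit vector $u$ we have $S_q^\top S_qu=u+\xi_q$, where the $\xi_q$ are independent and centered, with covariance
\[
\frac1r\big(|\Pi u|^2\,\Pi+\Pi uu^\top\Pi\big)\preceq\frac2r\,\Pi .
\]

Define $\hat g(a)$ like $g(a)$, with $u_a^{\otimes p}$ replaced by $\bigotimes_{q\leq p}S_q^\top S_qu_a$.
Expand this product according to the set of positions at which $\xi_q$ is chosen.
The resulting terms are uncorrelated.
Each of the $p$ terms with one such position has variance at most $(2/r)|\Pi v_{a,p}|^2$.
Each term with $j\geq2$ positions has variance at most $(2/r)^j\|T_{o(a),p}\|^2$, and $\sum_{j\geq2}\binom pj(2/r)^j\leq(2J/r)^2$.
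By the Cauchy--Schwarz inequality in $p$ and by~\eqref{eq:gradient},
\[
\sum_a\E\big(\hat g(a)-g(a)\big)^2\leq\frac{2J}r\cdot\frac{nM}r+\frac{4J^2M}{r^2}\leq10^{-4}\gamma^2M .
\]

Let $\hat T$ be the direct sum of the tensors $(S_1\otimes\dots\otimes S_p)T_{o,p}$ over all $o$ and $p$.
Then $\E\|\hat T\|^2\leq n$.
Each of the following events has probability at least $3/4$:
\begin{itemize}
\item $|\hat g(a)-g(a)|\leq\gamma/10$ for all but $0.05M$ retained points;
\item $\|\hat T\|\leq2\sqrt n$;
\item $\big||S_qw_a|^2-|w_a|^2\big|\leq0.01$ for all $q$ and all retained $a$.
\end{itemize}
The first two follow from Markov's inequality.
The third follows from the bound $\Pr\{|\chi^2_r/r-1|>t\}\leq2e^{-rt^2/8}$ with $t=0.01/R$, if $C_1$ is large.
Fix matrices for which all three events occur.

Define the features
\[
\tilde\phi(a)=e^{-|S_1w_a|^2/2}\;e_{o(a)}\otimes\bigoplus_{p=0}^J\frac{S_1w_a\otimes\dots\otimes S_pw_a}{\sqrt{p!}},
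\]
with $\tilde\phi(a)=0$ for discarded $a$, and let $\tilde K$ be their kernel on $\{1,\dots,M\}$.
By the third event, $\tilde K(a,a)\leq2$ and $\tilde h(a):=\langle\hat T,\tilde\phi(a)\rangle=\beta_a\hat g(a)$ with $|\beta_a-1|\leq0.01$.
Thus, for at least $0.9M$ points,
\[
s_a(\tilde h(a)-\theta_a)=\beta_as_a(\hat g(a)-\theta_a)+(\beta_a-1)s_a\theta_a\geq0.99\cdot0.8\gamma-0.16\gamma\geq\gamma/2 .
\]

\smallskip\noindent\emph{Step 5: counting.}
We now let $s$ vary.
By Warren's bound at most $\exp(C\ell\Lambda^2)$ graphs $\Gamma$ occur.
Given $\Gamma$, the kernel $\tilde K$ is a function of at most $JM^2$ numbers $\langle S_qw_a,S_qw_b\rangle\in[-2R,2R]$, which are non-negative for $a=b$.
On this range the absolute partial derivatives of each entry of $\tilde K$ sum to at most $2e^{2R}$.
Hence two kernels differ by at most $M^{-2}$ if their numbers agree after rounding down to multiples of $\zeta=e^{-2R}/(2M^2)$.

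These numbers are quadratic polynomials in the at most $J(J+1)r\ell$ entries of the matrices $S_qW$.
By Warren's bound they have at most $(CJM^2R/\zeta)^{J(J+1)r\ell}$ roundings.
Choose one kernel $\tilde K$ for each graph and rounding that occurs.
The resulting set $\mathcal N$ satisfies
\[
\ln|\mathcal N|\leq C\,\frac{\ell\sqrt n}\gamma\,\Lambda^{16}.
\]

We have $2\sqrt n/M\leq\gamma/4$.
So by Lemma~\ref{lem:close}, for every $s$ there are $K'\in\mathcal N$ and $h'\in2\sqrt n\,\F_{K'}$ with $s_a(h'(a)-\theta_a)\geq\gamma/4$ for at least $0.9M$ points.
With $\chi(t)=\max\{-1,\min\{1,4t/\gamma\}\}$ this means that $\max_{K'\in\mathcal N}Z_{K'}(s)\geq0.8M$, where
\[
Z_{K'}(s)=\sup_{h'\in2\sqrt n\F_{K'}}\ \sum_as_a\,\chi(h'(a)-\theta_a).
\]
For uniformly random $s$, contraction gives $\E Z_{K'}\leq(4/\gamma)\cdot2\sqrt n\cdot\sqrt{2M}$.
One sign changes $Z_{K'}$ by at most $2$, so taking the maximum over $\mathcal N$ adds at most $\sqrt{2M\ln|\mathcal N|}$ to the expectation.
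Therefore $0.8M\leq12\sqrt{nM}/\gamma+\sqrt{2M\ln|\mathcal N|}$, which proves the lemma.
\qed
\end{proof}

\begin{theorem}
\label{thm:gauss}
Let $\mathcal K=\mathcal G$.
For any $P_1,\dots,P_n$, with probability at least $1-\delta$, every $\mathbf h\in\HH^n$ satisfies
$er^{2\gamma}(\mathbf h)+\epsilon\geq\widehat{er}^\gamma_z(\mathbf h)\geq er(\mathbf h)-\epsilon$, where
\[
\epsilon=C\sqrt{\frac{\big(n/\gamma^2+\ell\sqrt n/\gamma\big)\ln^{18}(3nm)+\ln(2/\delta)}{nm}} .
\]
\end{theorem}
\begin{proof}
Truncating all predictors to $[-2\gamma,2\gamma]$ changes none of the three errors.
Let $N$ be the largest $\gamma/2$-covering number of the truncated class, in the maximum norm, over samples with $2m$ points per task (with strict inequality in the definition of a cover).
By Theorems~1 and~2 of~\cite{PB}, if $m>2/\epsilon^2$, then each of the two inequalities fails for some $\mathbf h$ with probability at most $2N\exp(-nm\epsilon^2/8)$.
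These theorems are the double sample argument, which applies to any class of $n$-tuples of functions and also when ties count as errors.

Suppose that the truncated class $\gamma/8$-shatters at most $M$ pairs of the sample, where $M\geq1$.
Then $\ln N\leq CM\ln^2(3nm)$ by the theorem of Alon et al.~\cite{ABCH} (see~\cite[Theorem~12.8]{AB}).
A set shattered by the truncated class has its thresholds in $[-2\gamma,2\gamma]$ and is also shattered by $\HH^n$.
Lemma~\ref{lem:gauss}, applied with $\gamma/8$, therefore allows $M\leq C(n/\gamma^2+\ell\sqrt n/\gamma)\ln^{16}(3nm)$.
The stated $\epsilon$ satisfies $m>2/\epsilon^2$ and makes the total failure probability at most $\delta$.
\qed
\end{proof}

We now show that these bounds are tight.

\begin{lemma}
\label{lem:lower}
Let $k=1/\gamma^2\geq100$.
In each of the following cases the stated number of pairs is $\gamma$-shattered with zero thresholds, and the pairs are divided equally among some $n'\leq n$ tasks:
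\begin{enumerate}
\item[(a)] $cnk$ pairs for $\mathcal G$;
\item[(b)] $c\ell\min\{\sqrt{nk},k\}$ pairs for $\mathcal G$;
\item[(c)] $c\ell k$ pairs for $\mathcal S$, if $\ell\geq k$;
\item[(d)] $c\ell k^2/\ln^2\ell$ pairs for $\mathcal M$, if $\ell\geq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We write $e_1,\dots,e_\ell$ for the standard basis of $\R^\ell$.

(a) Give each task $\lfloor k/4\rfloor$ distinct points and take $W=\lambda I$.
As $\lambda\to\infty$ the Gram matrices tend to the identity, for which every labeling has margin at least $2\gamma$.

(b) By (a) we may assume $\ell\geq2$.
Let $n'=\min\{n,\lfloor k/4\rfloor\}$, $q=\lfloor\sqrt{k/(4n')}\rfloor$ and $r=n'q\geq\sqrt{n'k}/4$.
Task $i\leq n'$ receives the points $te_\ell+e_a$ for $1\leq t\leq q$ and $a<\ell$.
Given signs $s_{ita}$, take orthonormal vectors $u_0,u_{it}$ in $\R^{r+1}$ and set
\[
We_\ell=\lambda u_0,\qquad We_a=r^{-1/2}\sum_{i,t}s_{ita}u_{it}.
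\]
The functions $f_{it}(z)=\langle z,u_{it}\rangle\exp(-|z-\lambda tu_0|^2/2)$ have unit norm for the kernel $\exp(-|z-z'|^2/2)$, since they are translates of its features of degree one.
They are orthogonal, because reflecting the coordinate $u_{it}$ is an isometry that negates $f_{it}$ and fixes the others.
Thus $h_i(x)=q^{-1/2}\sum_tf_{it}(Wx)$ lies in $\F_{K_W}$.
As $\lambda\to\infty$, the value $s_{ita}h_i(te_\ell+e_a)$ tends to $e^{-1/2}/\sqrt{qr}\geq2e^{-1/2}\gamma>\gamma$.

(c) We use one task. Let $r=\lfloor k/81\rfloor$ and take the points $e_j+e_a$ with $j\leq r<a\leq\ell$.
Given signs $s_{ja}$, set $We_j=e_j$ and $We_a=-r^{-1/2}\sum_js_{ja}e_j$.
Then $K_W(0,e_j+e_a)=\exp(-1+s_{ja}/\sqrt r)$.
The function $h=(K_W(0,\cdot)-e^{-1})/2$ lies in $\F_K$ for $K=(K_W+1)/2\in\mathcal S$, and
\[
s_{ja}h(e_j+e_a)\geq\frac{1-e^{-1/\sqrt r}}{2e}\geq\frac1{9\sqrt r}\geq\gamma .
\]

(d) This construction also uses one task. It is given in Appendix~\ref{ap:monotone}.
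\qed
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\gamma\leq1/20$.
For every multi-task learner, whatever its output $\widehat{\mathbf h}$ may be, there are $P_1,\dots,P_n$ such that
\[
\E\,er(\widehat{\mathbf h})-\inf_{\mathbf h\in\HH^n}er^{2\gamma}(\mathbf h)\geq c\min\Big\{1,\sqrt{\frac{n/\gamma^2+V}{nm}}\Big\}.
\]
Here $V=\ell\min\{\sqrt n/\gamma,1/\gamma^2\}$ for $\mathcal G$.
If $\ell\geq1/\gamma^2$, one can take $V=\ell/\gamma^2$ for $\mathcal S$ and $V=\ell/(\gamma^4\ln^2\ell)$ for $\mathcal M$.
\end{theorem}
\begin{proof}
Suppose that $n'$ sets of $p$ points each, one set per task, are $2\gamma$-shattered with zero thresholds.
Divide the $n$ tasks into $n'$ groups of size at most $2n/n'$ and draw the signs $s$ uniformly.
Every task in a group is uniform on the corresponding set, and the label of point $a$ has mean $\beta s_a$, where $\beta=\frac14\min\{1,\sqrt{n'p/(nm)}\}$.
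By shattering, some $\mathbf h\in\HH^n$ has $er^{2\gamma}(\mathbf h)$ equal to the Bayes error.

Flipping one sign changes the distribution of the data by a Kullback--Leibler divergence of at most $3\beta^2\cdot2nm/(n'p)\leq3/8$.
By Pinsker's inequality the total variation distance is below $1/2$.
Hence, in each task, the learner misses each sign with probability at least $1/4$, and its expected excess error is at least $\beta/4$.
Now apply Lemma~\ref{lem:lower} with margin $2\gamma$, using the larger of case (a) and the case for the family in question.
\qed
\end{proof}

\noindent\textbf{Discussion:} Together, the three theorems give the table in the introduction.
\begin{enumerate}
\item The optimal rates are attained without any regularization of the kernel.
\begin{corollary}
\label{cor:erm}
Let $\widehat{\mathbf h}$ minimize $\widehat{er}^\gamma_z$ over $\HH^n$, and let $\epsilon$ be as in Theorem~\ref{thm:mt} or, for $\mathcal G$, as in Theorem~\ref{thm:gauss}.
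With probability at least $1-\delta$, $er(\widehat{\mathbf h})\leq\inf_{\mathbf h\in\HH^n}er^{2\gamma}(\mathbf h)+2\epsilon$.
\end{corollary}
\begin{proof}
Apply the lower bound on $\widehat{er}^\gamma_z$ to $\widehat{\mathbf h}$ and the upper bound to $\mathbf h$.
\qed
\end{proof}
\item A single task can learn a full covariance matrix from $\tilde\Theta((1/\gamma^2+\ell/\gamma)/\epsilon^2)$ examples.
The overhead per task then decreases like $1/\sqrt n$ until $n=1/\gamma^2$, and like $1/n$ afterwards.
Since $2\ell\sqrt n/\gamma\leq n/\gamma^2+\ell^2$, Theorem~\ref{thm:gauss} is never weaker than the bound of~\cite{PB}, apart from logarithms.
\item At a fixed margin, $O(\ell)$ tasks let the learner compete with the best of all monotone kernels, using the same order of examples per task as if that kernel had been given.
\end{enumerate}

\section{Lifelong Kernel Learning}
\label{sec:ll}

We now bound the error on future tasks.
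Here it is important to keep a positive margin in the expected error.
Without one, every Gaussian kernel of full rank attains the Bayes error on every task.

\begin{theorem}
\label{thm:ll}
Let $d=d(\mathcal K,\gamma^2/64)$ and $n\geq2$.
For any task environment, with probability at least $1-\delta$, every $K\in\mathcal K$ satisfies
\[
er^{2\gamma}(\F_K)+\epsilon\geq\widehat{er}^\gamma_z(\F_K)\geq er^{\gamma/2}(\F_K)-\epsilon,
\]
where
\[
\epsilon=C\Big(\frac1{\gamma\sqrt m}+\frac{\ln^2n}\gamma\sqrt{\frac dn}+\sqrt{\frac{\ln(2/\delta)}n}\Big).
\]
Here $d\leq C\ell$ for $\mathcal G$ and $\mathcal S$, and $d\leq C\ell/\gamma^2$ for $\mathcal M$.
\end{theorem}
\begin{proof}
Take $\mathcal B,\rho_1,\rho_2$ from the proof of Theorem~\ref{thm:mt}, and let $L^j_P(K)=\inf_{h\in\F_K}\E_P\rho_j(yh(x))$.
Let $K'$ be a mixture of $\mathcal B$ within $\gamma^2/64$ of $K\in\mathcal K$.
By~\eqref{eq:ramps} and Lemma~\ref{lem:close}, used in both directions, every $P$ satisfies
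\[
er_P^{\gamma/2}(\F_K)\leq L^1_P(K')\leq er_P^\gamma(\F_K)\leq L^2_P(K')\leq er_P^{2\gamma}(\F_K).
\]
It is therefore enough to bound, for $L\in\{L^1,L^2\}$,
\[
\Delta=\sup_{K'}\Big|\frac1n\sum_{i=1}^nL_{\mathbf z_i}(K')-\E_{P\sim Q}L_P(K')\Big|,
\]
where $K'$ ranges over the mixtures of $\mathcal B$.
One task changes $\Delta$ by at most $1/n$, which accounts for the last term of $\epsilon$.
It remains to bound $\E\Delta$.

For the analysis, draw a fresh sample $\mathbf z_i'$ of size $n$ from each $P_i$.
By~\eqref{eq:uniform} we may replace $L_{\mathbf z_i}$ by $L_{P_i}$ and then by $L_{\mathbf z_i'}$.
By~\eqref{eq:uniform} and Jensen's inequality we may also replace $\E L_P$ by $\E L_{\mathbf z_1'}$.
The total cost in expectation is at most $(C/\gamma)(1/\sqrt m+\sqrt{d/n})$.
The samples $\mathbf z_i'$ are independent and identically distributed, so by symmetrization what is left is at most
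\[
2\,\E\sup_{K'}\Big|\frac1n\sum_{i=1}^n\sigma_iL_{\mathbf z_i'}(K')\Big| .
\]

Condition on the samples.
Each $L_{\mathbf z_i'}$ takes values in $[0,1]$ and is $4/\gamma$-Lipschitz with respect to $D$.
We chain along the covers of Lemma~\ref{lem:cover} for the powers of two $r\leq n$.
The coarsest cover contributes at most $C\sqrt{d(\ln n)/n}$.
By the maximal inequality for finitely many Rademacher sums, the link between levels $r/2$ and $r$ contributes at most
\[
\frac C\gamma\sqrt{\frac{\ln n}r}\cdot\sqrt{\frac{dr\ln n}n}=\frac{C\ln n}\gamma\sqrt{\frac dn}.
\]
There are at most $\log_2n$ links, and the finest cover leaves an error of at most $(C/\gamma)\sqrt{(\ln n)/n}$.
\qed
\end{proof}

The term that depends on the number of tasks is also necessary, however large the tasks are.

\begin{theorem}
\label{thm:lllower}
Let $\ell\geq1/\gamma^2\geq100$. There is an environment such that, for all $n$ and $m$,
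\[
\E\sup_{K\in\mathcal S}\big(er(\F_K)-\widehat{er}^\gamma_z(\F_K)\big)\geq c\min\Big\{1,\frac1\gamma\sqrt{\frac\ell n}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $r=\lfloor1/(14\gamma^2)\rfloor$ and denote the coordinates by $\xi_1,\dots,\xi_r$ and $\zeta_1,\dots,\zeta_{\ell-r}$.
Task $(j,a)$ is uniform on the four points with $\xi_j,\zeta_a\in\{-1,1\}$ and all other coordinates zero, and its label is $\xi_j\zeta_a$.
Let $Q$ be uniform on these $N=r(\ell-r)$ tasks.
For $\theta\in\{0,1\}^N$ define the linear forms $\omega_0=\sum_a\zeta_a$ and $\omega_j=\xi_j+\sum_a\theta_{ja}\zeta_a$.
Let $K^\theta\in\mathcal S$ be the average of the $r+1$ Gaussians $K_{\lambda\omega_j}$, with $\lambda$ large.

If $\theta_{ja}=1$, the label of task $(j,a)$ is a function of $\omega_j$, which takes three values.
As $\lambda\to\infty$ it can be interpolated with squared norm tending to $3(r+1)$.

If $\theta_{ja}=0$, every predictor has the form $f(\xi_j)+f'(\zeta_a)$ on this task.
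The four values of $yh(x)$ then sum to zero, so the error is at least $1/4$.
On the other hand, for any $\xi^*,\zeta^*\in\{-1,1\}$, the function $-\zeta^*\xi_j-\xi^*(\zeta_a+\zeta^*)$ equals the label except at $(\xi^*,\zeta^*)$.
Using $\omega_j$ and $\omega_0$, it can be represented with squared norm tending to $6(r+1)$.

Since $6(r+1)<1/\gamma^2$, the empirical margin error is $0$ in the first case.
In the second it is at most $1/4$, because we may give up the least frequent point.
Let $\hat Q$ be the empirical distribution of the tasks, and set $\theta_{ja}=0$ exactly when $\hat Q(j,a)<Q(j,a)$.
The gap for $K^\theta$ is then at least $\|Q-\hat Q\|_1/8$.
The mean absolute deviation of the binomial distribution gives $\E\|Q-\hat Q\|_1\geq c\min\{1,\sqrt{N/n}\}$.
\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item As in Corollary~\ref{cor:erm}, a kernel $\hat K$ that minimizes the empirical margin error satisfies $er^{\gamma/2}(\F_{\hat K})\leq\inf_Ker^{2\gamma}(\F_K)+2\epsilon$.
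For excess error $\epsilon$ each task needs only $O(1/(\gamma^2\epsilon^2))$ examples, as with a known kernel.
The number of tasks is $\tilde O(\ell/(\gamma^2\epsilon^2))$ for $\mathcal G$ and $\mathcal S$, and $\tilde O(\ell/(\gamma^4\epsilon^2))$ for $\mathcal M$.
\item Theorems~\ref{thm:mt} and~\ref{thm:ll} do not use translation invariance.
For convex combinations of $N\geq2$ arbitrary kernels they hold with $d\leq\lceil\log_2N\rceil$, whereas the pseudodimension can be of order $N$.
\end{enumerate}

\section{Conclusions}
\label{sec:conc}

The number of parameters of a translation-invariant kernel is a poor guide to the cost of learning it.
At any fixed margin this cost is linear in the input dimension, both for a Gaussian with a full covariance matrix and for an arbitrary monotone kernel.
The richness of the family shows only in the dependence on the margin, which we have determined for the multi-task scenario.

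Some questions remain open.
Our lower bounds for $\mathcal S$ and $\mathcal M$ assume $\ell\geq1/\gamma^2$.
In the lifelong scenario we have shown tightness only for uniform convergence over $\mathcal S$, and we do not know the right power of $1/\gamma$ for $\mathcal G$ or $\mathcal M$.
The logarithmic factors in Theorem~\ref{thm:gauss} have not been optimized.
Finally, our results concern sample complexity and do not provide an efficient way to minimize the empirical error.

\appendix
\section{Proof of Lemma~\ref{lem:lower}(d)}
\label{ap:monotone}

We store the labels in a positive definite function made of narrow spikes.
We then add a monotone kernel that falls steeply enough at every spike to keep the sum monotone.

Let $\Lambda=\ln\ell$.
By part (c) we may assume $C_0\Lambda^2\leq k\leq\ell$, with $C_0$ as large a constant as we need.
In particular $\ell$ is large. Put
\[
p=\lfloor\ell/2\rfloor,\quad J=\frac k{1000\Lambda},\quad\tau=e^{-J},\quad\kappa=\frac\tau p,\quad q=\Big\lfloor\frac{\ell J}{100\Lambda}\Big\rfloor,\quad M=q\lfloor k/8\rfloor .
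\]
Then $J\geq10\Lambda$, $q\leq\ell^2$, $c\ell k^2/\Lambda^2\leq M\leq\ell^3$ and $8/k\leq q/M\leq9/k$.
We use only the first $2p$ coordinates.

\smallskip\noindent\emph{The points.}
Draw $x_1,\dots,x_M$ independently and uniformly from $\{0,1\}^p\times[0,1]^p$.
Say that $\nu\in\{-1,0,1\}^M$ has order $j$ if exactly $j$ of its entries are $1$ and exactly $j$ are $-1$.
Write $x_\nu=\sum_i\nu_ix_i$, so that $\|x_\nu\|_\infty\leq j$.
We consider only orders $j\leq q$, which leaves at most $M^{2q}$ vectors.
We need two properties:
\begin{enumerate}
\item[(i)] $\|x_\nu-x_{\nu'}\|_\infty>2\tau$ whenever $\nu\neq\nu'$;
\item[(ii)] if $1\leq j\leq4J$, at least $p/4$ of the first $p$ coordinates of $x_\nu$ are non-zero.
\end{enumerate}
Each of the last $p$ coordinates of $x_\nu-x_{\nu'}$ has density at most $1$, so (i) fails with probability at most $M^{4q}(4\tau)^p<1/2$.
For $\nu\neq0$, each of the first $p$ coordinates of $x_\nu$ is non-zero with probability at least $1/2$.
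By Hoeffding's inequality, (ii) fails with probability at most $M^{8J+1}e^{-p/8}<1/2$.
Fix points with both properties.

\smallskip\noindent\emph{The spikes.}
The function $w(v)=\prod_{a\leq2p}(1-|v_a|/\tau)_+$ is positive definite and non-increasing along rays.
Given labels $s\in\{-1,1\}^M$ and a set $A$ of indices, let $s_A=\prod_{i\in A}s_i$ and $x_A=\sum_{i\in A}x_i$. Define
\[
\Psi(v)=\binom Mq^{-1}\sum_{|A|=|B|=q}s_As_B\,w(v-x_A+x_B).
\]
Its Fourier transform is that of $w$ times a squared modulus, so $\Psi$ is positive definite.
Collecting terms shows that $\Psi$ is a sum of spikes $\pm\mu_jw(v-x_\nu)$, where $j$ is the order of $\nu$ and
\[
\mu_j=\binom{M-2j}{q-j}\Big/\binom Mq\leq(q/M)^j\leq(9/k)^j,\qquad \mu_1\geq\frac q{2M}\geq\frac4k .
\]
By (i) the spikes have disjoint supports.
Hence $\Psi(0)=1$, and the Gram matrix of $\Psi$ on our points is $(1-\mu_1)I+\mu_1ss^\top$.

Let $\partial$ denote the radial derivative, $\partial f(v)=\frac d{dt}f(tv)|_{t=1}$.
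For $v$ in a spike of order $j\geq1$ put $y=\|v-x_\nu\|_1/\tau$.
We have $\|v\|_1\leq4pj$, and a product of all but one of the factors of $w(v-x_\nu)$ is at most $e^{1-y}$.
Therefore, at all but finitely many points of each ray,
\begin{equation}
\label{eq:spike}
|\partial\Psi(v)|\leq Cj\,(9/k)^j\,e^{-y}/\kappa .
\end{equation}

\smallskip\noindent\emph{The monotone part.}
Let $P_u(t)=u/(\pi(u^2+t^2))$ be the Cauchy density, whose Fourier transform is $e^{-u|\xi|}$.
For integers $1\leq z\leq4J$ define
\[
\psi_z=\mathbf 1_{[-z,z]}*P_\kappa+4\int_0^\infty e^{-u/z}P_{u+\kappa}\,du .
\]
This function is even and non-increasing on $[0,\infty)$, and $\psi_z(0)\leq C\ln(z/\kappa)\leq CJ$.
It is positive definite, because its Fourier transform is
\[
e^{-\kappa|\xi|}\Big(\frac{2\sin z\xi}\xi+\frac4{1/z+|\xi|}\Big)\geq0 .
\]
For $|t-z|\leq1/2$ we have $-\psi_z'(t)\geq P_\kappa(t-z)-P_\kappa(t+z)\geq P_\kappa(t-z)/2$.
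With an absolute constant $C_2$, chosen below independently of $C_0$, set
\[
\Theta(v)=\exp\Big(-\frac{\|v\|_1}{pq}\Big)+\frac{C_2}{kp}\sum_{a=1}^p\ \sum_{1\leq z\leq4J}\frac{\psi_z(v_a)}{z^2}.
\]
Every term is positive definite and non-increasing along rays.
Moreover, $\Theta(0)\leq1+CC_2/\Lambda\leq2$ for large $C_0$.

\smallskip\noindent\emph{The sum is monotone.}
Outside the spikes of positive order, $\Psi$ is non-increasing along rays.
So it suffices to check that $-\partial\Theta\geq|\partial\Psi|$ inside these spikes.

Let $1\leq j\leq4J$.
At most $p/8$ coordinates of $v-x_\nu$ exceed $8\kappa y$ in absolute value.
By (ii), there are thus at least $p/8$ indices $a\leq p$ for which $|v_a|$ lies within $\min\{8\kappa y,1/2\}$ of an integer $z\in[1,j]$.
Hence
\[
-\partial\Theta(v)\geq\frac{c\,C_2}{kj^2\kappa\,(1+64y^2)} .
\]
Since $j^3(9/k)^j\leq9/k$, this exceeds the bound~\eqref{eq:spike} if $C_2$ is large enough.

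Let $j>4J$.
By (i) we have $\tau\leq\|v\|_1\leq4pq$, so the first term of $\Theta$ gives $-\partial\Theta(v)\geq e^{-4}\kappa/q$.
The bound~\eqref{eq:spike} is at most $Ce^{-4J}/\kappa$.
This is smaller, because $\kappa^2/q\geq e^{-2J}\ell^{-4}\geq e^{-3J}$.

\smallskip
It follows that $\Phi=(\Psi+\Theta)/(1+\Theta(0))$ defines a kernel $K\in\mathcal M$.
Its Gram matrix on $x_1,\dots,x_M$ dominates $(\mu_1/3)ss^\top\succeq\gamma^2ss^\top$.
Hence some $h\in\F_K$ satisfies $h(x_i)=\gamma s_i$ for all $i$.
\qed

\end{document}
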